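\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\SPoA}{\mathsf{SPoA}}
\newcommand{\SF}{\mathsf{SF}}
\newcommand{\MU}{\mathrm{MU}}
\newcommand{\HMU}{\mathrm{HMU}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\lev}{\mathrm{lev}}

\title{Inefficiency and Instability of Usage Based Cost-Sharing under Monotone Utilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who share a resource often split the cost of each of its facilities equally among those who use it. Chau and Elbassioni studied this usage based mechanism for self-organized coalitions of at most $K$ participants. They stated that its strong price of anarchy (SPoA) is at most the harmonic number $\cH_K$ under \emph{monotone utilization}: what a subgroup uses inside a coalition costs at least as much as what it would need on its own. This paper determines what that condition guarantees in their general facility model, when every facility has a user. The stated bound fails for every $K\ge3$. The correct value is $(1+o(1))K/\ln K$, and no mechanism that splits each facility separately among its users has SPoA below $K/\cH_K$. The condition does ensure a coalition structure in which no group can cut all of its payments by a factor greater than $\sqrt K$, and this factor is optimal for every $K\ge13$. We give two ways to restore an SPoA of exactly $\cH_K$. One is a hereditary form of the condition, which also lowers the optimal stability factor to $(1+o(1))\ln K$. The other keeps the condition and levels the payments by the Dutta--Ray rule. Participants then still pay only for facilities they use, and a stable coalition structure always exists.
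\end{abstract}

\section{Introduction}

Paying for what one uses is a familiar notion of fairness in the sharing economy. Roommates split each night's rate among those who stay that night, and passengers split each leg's fare among those on board. Chau and Elbassioni \cite{CE} model such arrangements as a coalition formation game. Each coalition of at most $K$ participants obtains a resource made up of facilities, and \emph{usage based cost-sharing} divides every facility equally among its users. Participants regroup whenever all members of a new coalition would pay less.

A distinctive feature of this model is that the facilities a participant uses may depend on who else joins. Without any restriction on this dependence, a stable outcome can cost $\Omega(K)$ times the optimum \cite[Theorem~5]{CE}. Hence, \cite{CE} introduces \emph{monotone utilization}, which requires that the facilities used by a subgroup inside a coalition cost no less than the subgroup's own resource. Theorem~6 of \cite{CE} states that this condition reduces the strong price of anarchy (SPoA) to $\cH_K=1+\frac12+\dots+\frac1K$.\footnote{Theorem numbers in \cite{CE} refer to the full version on arXiv.}

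This paper asks what monotone utilization is worth. The question has three parts:
\begin{enumerate}
\item {\bf Efficiency}: How costly can a stable outcome be under this condition? It turns out that $\cH_K$ is not the bound itself, but asymptotically the factor by which the trivial bound $K$ improves.

\item {\bf Stability}: Stable outcomes need not exist under usage based cost-sharing \cite{CE}. How close to stability does the condition bring the participants?

\item {\bf Choice of Mechanism}: Are the losses caused by the principle that only users pay, or by the way in which it is applied?
\end{enumerate}

\begin{table*}[t]
\centering
\caption{Guarantees in the general facility model, when every facility has a user.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline\hline
Mechanism & Usage Based & Usage Based & Leveled\\
Utilization & Monotone & Hereditary monotone & Monotone\\
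\hline
Strong Price of Anarchy & $(1+o(1))K/\ln K$ & $\cH_K$ & $\cH_K$\\
Stability Factor & $\sqrt K$ (for $K\ge13$) & $(1+o(1))\ln K$ & $1$\\
\hline\hline
\end{tabular}
\end{table*}

\subsection{Our Contributions}

We work in the general facility model of \cite{CE}, and assume that every facility has a user, so that usage based payments cover the cost. The \emph{stability factor} is the least $\alpha$ for which there is always a coalition structure where no group can cut all of its payments by a factor greater than $\alpha$. We prove the following (see also Table~\ref{tab:summary}).
\begin{enumerate}
\item Under monotone utilization, the SPoA of usage based cost-sharing exceeds $\cH_K$ for every $K\ge3$ (Theorem~\ref{thm:small}). It lies between $K/\cH_K$ and $\sum_{j=1}^K1/\cH_j$, and hence is $(1+o(1))K/\ln K$ (Corollary~\ref{cor:main}).

\item The lower bound $K/\cH_K$ holds for every mechanism that splits each facility among its users without looking at the usage of other facilities. It is approached by instances with a symmetric submodular cost function and a unique stable coalition structure (Theorem~\ref{thm:lower}).

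\item Under monotone utilization, the stability factor of usage based cost-sharing is at most $\sqrt K$, with equality for every $K\ge13$ (Theorem~\ref{thm:sqrt}).

\item Under a hereditary form of monotone utilization, usage based cost-sharing has SPoA exactly $\cH_K$ and stability factor $(1+o(1))\ln K$ (Theorems~\ref{thm:hmu} and~\ref{thm:log}).

\item Under monotone utilization alone, a \emph{leveled} mechanism charges participants only for facilities they use, has SPoA exactly $\cH_K$, and always admits a stable coalition structure (Theorems~\ref{thm:lev} and~\ref{thm:levexist}). Thus the nearly linear loss comes from treating the facilities separately.
\end{enumerate}

\section{Related Work}

The closest work is \cite{CE}, from which we take the model, the usage based mechanism and the monotone utilization condition. Once its Theorem~6 is set aside, the bounds it provides under this condition are $\cH_K$ from below and $K$ from above. The sequel \cite{CEZ} analyzes equal-split, proportional-split and bargaining mechanisms, and mentions usage based cost-sharing only in passing. For rides shared by two commuters, \cite{CSZ} gives the bound $\frac32=\cH_2$ for segment-by-segment splitting, which is consistent with our results. Fielbaum et al.\ \cite{FKCA} respond to the absence of stable groups in shared rides by restricting the allowed deviations, whereas we require deviations to be sufficiently profitable. We are not aware of an earlier correction of \cite[Theorem~6]{CE}, or of earlier bounds on approximate stability under monotone utilization.

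Equal splitting of facilities is also the rule in Shapley network design games \cite{ADKTWR}. There, the SPoA for $n$ players is at most $\cH_n$ \cite{EFM,Albers}, and $\cH_n$-approximate strong equilibria exist \cite{Albers}. See \cite{RS} for non-anonymous submodular costs. In those games a player's path stays the same when other players move. Our upper bounds under the hereditary condition adapt these arguments, using the potentials of Rosenthal \cite{Rosenthal} and of Hart and Mas-Colell \cite{HM}. Our lower bounds show that the arguments cannot extend to monotone utilization. The facility-wise mechanisms below are analogous to the edge-by-edge protocols studied in \cite{CRV,KS}.

The leveled mechanism applies a known allocation, namely the egalitarian solution of Dutta and Ray \cite{DR}, or equivalently the lexicographically optimal base of Fujishige \cite{Fujishige}. It differs from the egalitarian bargaining solution in \cite{CE}. Our contribution here is to show that monotone utilization lets one analyze it by the top-coalition argument \cite{BKS} and the greedy set cover argument \cite{Chvatal}.

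\section{Model}

\subsection{Problem Formulation}

Fix a capacity $K\ge2$ and a finite set $\cN$ of participants. A \emph{coalition} is a non-empty subset of $\cN$ with at most $K$ members. A \emph{coalition structure} $\cP$ is a partition of $\cN$ into coalitions. The partition into singletons is denoted by $\cP_{\rm self}$.

An \emph{instance} assigns to each coalition $G$ a resource $r(G)$, consisting of a finite set $\sF(G)$ of facilities. Each $f\in\sF(G)$ has a cost $c^f\ge0$ and a non-empty set of users $\cN^f\subseteq G$. The cost of $G$ is $c(G)\triangleq\sum_{f\in\sF(G)}c^f$, assumed positive. We write $c(\varnothing)=0$, $c_i=c(\{i\})$ and $c(\cP)=\sum_{G\in\cP}c(G)$. A \emph{social optimum} $\cP^\ast$ minimizes $c(\cP)$.

\subsection{Utilization Conditions}

For $T\subseteq G$, the cost of the facilities that $T$ uses inside $G$ is
\begin{equation}
U_G(T)\triangleq\sum_{f\in\sF(G):\,\cN^f\cap T\ne\varnothing}c^f .
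\end{equation}
In particular, $U_G(G)=c(G)$. We consider two conditions.
\begin{itemize}
\item \emph{Monotone Utilization} (MU) \cite{CE}: for all coalitions $S\subseteq G$,
\[
c(S)=U_S(S)\le U_G(S).
\]
\item \emph{Hereditary Monotone Utilization} (HMU): for all coalitions $T\subseteq S\subseteq G$,
\[
U_S(T)\le U_G(T).
\]
\end{itemize}
HMU implies MU, and the two coincide when $K=2$. MU implies that $c(\cdot)$ is monotone.

In \cite{CE}, $r(G)$ is a cheapest element of a feasible set $\mathscr R(G)$ that shrinks as $G$ grows, with deterministic tie-breaking. Every instance satisfying MU has this form. Indeed, let $\mathscr R(S)=\{r(G):G\supseteq S\}$ and break ties in favor of smaller $G$. Then $r(S)$ is selected for $S$, because $c(\cdot)$ is monotone. Hence all our examples belong to the model of \cite{CE}.

\subsection{Cost-Sharing Mechanisms}

A mechanism specifies a payment $p_i(G)$ for each $i\in G$. We call it a \emph{user-pays} mechanism if
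\[
p_i(G)=\sum_{f\in\sF(G):\,i\in\cN^f}z_{i,f}
\]
for some shares $z_{i,f}\ge0$ with $\sum_{i\in\cN^f}z_{i,f}=c^f$. Such a mechanism is budget balanced: $\sum_{i\in G}p_i(G)=c(G)$. We study the following mechanisms.

\begin{enumerate}
\item {\bf Usage Based Cost-Sharing} \cite{CE}:
\begin{equation}
p_i^{\ub}(G)\triangleq\sum_{f\in\sF(G):\,i\in\cN^f}\frac{c^f}{|\cN^f|}.
\end{equation}

\item {\bf Facility-wise Cost-Sharing}: any user-pays mechanism in which $z_{i,f}$ is determined by $i$, $\cN^f$, $c^f$, the coalition $G$ and the cost function $c(\cdot)$. Examples are usage based cost-sharing, splitting each facility in proportion to fixed weights or to the costs $c_i$, and charging it to its first user in a priority order.

\item {\bf Leveled Cost-Sharing}: Let $D_0=\varnothing$. At stage $s=1,2,\dots$, as long as $D_{s-1}\ne G$, let
\begin{equation}\label{eq:level}
\lambda_s\triangleq\min_{\varnothing\ne T\subseteq G\setminus D_{s-1}}\frac{U_G(D_{s-1}\cup T)-U_G(D_{s-1})}{|T|}.
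\end{equation}
Let $T_s$ be a largest minimizer. Set $p_i^{\lev}(G)\triangleq\lambda_s$ for $i\in T_s$, and $D_s=D_{s-1}\cup T_s$. This is the procedure of \cite{DR,Fujishige} applied to $U_G$.
\end{enumerate}

\subsection{Stability and Strong Price of Anarchy}

Let $p_i(\cP)$ be the payment of $i$ in her coalition in $\cP$. For $\alpha\ge1$, a coalition $B$ \emph{$\alpha$-blocks} $\cP$ if
\[
\alpha\cdot p_i(B)<p_i(\cP)\quad\text{for all }i\in B .
\]
If no coalition does so, $\cP$ is \emph{$\alpha$-stable}. When $\alpha=1$ we say \emph{blocks} and \emph{stable}, as in \cite{CE}.

For a given mechanism, $\SPoA_K(\MU)$ is the supremum of $c(\hat\cP)/c(\cP^\ast)$ over all instances satisfying MU and all their stable structures $\hat\cP$. The \emph{stability factor} $\SF_K(\MU)$ is the infimum of those $\alpha\ge1$ for which every instance satisfying MU has an $\alpha$-stable structure. The same notation is used for HMU, and a superscript indicates the mechanism.

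\section{Preliminary Results}

Set $\cH_0=0$. Exchanging the order of summation gives
\begin{equation}\label{eq:sumH}
\sum_{t=0}^{k-1}\cH_t=\sum_{j=1}^{k}\frac{k-j}{j}=k(\cH_k-1).
\end{equation}
We also need the following standard identity.

\begin{lemma}\label{lem:harm}
Let $w_n(a)\triangleq1/\big(a\binom na\big)$. If $|E|=n\ge1$ and $T\subseteq E$, then
\[
\sum_{A\subseteq E:\,A\cap T\ne\varnothing}w_n(|A|)=\cH_{|T|}.
\]
\end{lemma}
\begin{proof}
We have $w_n(a)=\int_0^1q^{a-1}(1-q)^{n-a}\,{\rm d}q$. Hence the sum equals
\[
\int_0^1\frac{1-(1-q)^{|T|}}{q}\,{\rm d}q=\sum_{j=0}^{|T|-1}\int_0^1(1-q)^j\,{\rm d}q=\cH_{|T|}.\qedhere
\]
\end{proof}

The next lemma is the tight example of \cite{CE}, written in terms of facilities.

\begin{lemma}\label{lem:grid}
Suppose a user-pays mechanism splits the cost equally whenever the resource is a single facility used by the whole coalition. Then $\SPoA_K(\MU)\ge\SPoA_K(\HMU)\ge\cH_K$.
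\end{lemma}
\begin{proof}
The participants are the pairs $(s,t)$ with $1\le s\le K$ and $1\le t\le K!$. A \emph{row} consists of the pairs with a common $t$. For each $s$, partition the pairs $(s,\cdot)$ into \emph{cells} of size $s$. A coalition contained in a row or a cell uses one common facility of cost $1$. In any other coalition, each member uses a private facility of cost $1$. HMU holds, since sub-coalitions of the first kind are again of the first kind, while $U_G(T)=|T|\ge U_S(T)$ if $G$ is of the second kind.

In the partition into cells, $(s,t)$ pays $1/s$. A coalition $B$ of the first kind contains some $(s,t)$ with $s\ge|B|$, who would pay $1/|B|\ge1/s$. In a coalition of the second kind everyone pays $1$. So the cells are stable. They cost $K!\,\cH_K$, whereas the rows cost $K!$.
\end{proof}

A small example already shows that $\cH_K$ is not an upper bound under MU.

\begin{theorem}\label{thm:small}
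For every $K\ge3$, $\SPoA_K^{\ub}(\MU)\ge\cH_K+\frac1{12}$.
\end{theorem}
\begin{proof}
Let $\cN=\{1,\dots,K\}$, with $c_3=\frac5{12}$ and $c_j=\frac1j$ for $j\ne3$. The coalition $\{1,2,3\}$ has two facilities of cost $\frac12$, with user sets $\{1,2,3\}$ and $\{1,3\}$. Every other coalition with at least two members has one common facility of cost $1$.

All costs are at most $1$. For $|G|\ge2$ and $T\ne\varnothing$ we have $U_G(T)=1$, except that $U_{\{1,2,3\}}(\{2\})=\frac12=c_2$. Hence MU holds.

Let $j$ be the largest member of a coalition $G$ with $|G|\ge2$. If $j\ne3$, she pays $1/|G|\ge c_j$. If $j=3$, she pays either $\frac12$ or $\frac16+\frac14=c_3$. Thus $\cP_{\rm self}$ is stable. It costs $\cH_K+\frac1{12}$, while $c(\cN)=1$.
\end{proof}

The proof of \cite[Theorem~6]{CE} relies on the feasibility of a linear program, called (D2) there. This step fails. For $K=3$, the program displayed in \cite{CE} requires both $\lambda(1,2)-\lambda(2,3)=0$ and $\lambda(1,2)-\lambda(2,3)=\frac12$.

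\section{Usage Based Cost-Sharing Mechanism}

The method of \cite{CE} applies stability along a single chain of sub-coalitions. We apply it to a random sub-coalition instead.

\begin{lemma}\label{lem:growth}
Assume MU, and let $x\ge0$. Suppose that every non-empty subset $T$ of a coalition $S$ has a member $i$ with $p_i^{\ub}(T)\ge x$. Then $c(S)\ge x\,\cH_{|S|}$.
\end{lemma}
\begin{proof}
We use induction on $k=|S|$, the claim being trivial for the empty set. Choose $i\in S$ with $p_i^{\ub}(S)\ge x$. Order $S$ uniformly at random, and let $\Pi$ be the set of members preceding $i$. If $i$ uses $f$, she is the first of its users with probability $1/|\cN^f|$. This gives Shapley's formula \cite{Shapley},
\[
p_i^{\ub}(S)=\mathbb E\big[U_S(\Pi\cup\{i\})-U_S(\Pi)\big].
\]
Now $U_S(\Pi\cup\{i\})\le c(S)$. By MU and the induction hypothesis, $U_S(\Pi)\ge c(\Pi)\ge x\,\cH_{|\Pi|}$. Since $|\Pi|$ is uniform on $\{0,\dots,k-1\}$, Eqn.~\eqref{eq:sumH} yields
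\[
c(S)\ge x+\frac xk\sum_{t=0}^{k-1}\cH_t=x\,\cH_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For usage based cost-sharing,
\[
\SPoA_K^{\ub}(\MU)\le\sum_{j=1}^K\frac1{\cH_j}.
\]
\end{theorem}
\begin{proof}
Let $\hat\cP$ be stable and let $G\in\cP^\ast$. Number the members of $G$ so that their payments in $\hat\cP$ are $x_1\ge\dots\ge x_{|G|}$, and let $S_j$ consist of the first $j$ members. No coalition $T\subseteq S_j$ blocks $\hat\cP$, so each such $T$ has a member $i$ with $p_i^{\ub}(T)\ge x_i\ge x_j$. By Lemma~\ref{lem:growth} and monotonicity,
\[
x_j\le\frac{c(S_j)}{\cH_j}\le\frac{c(G)}{\cH_j}.
\]
Sum over $j$ and over $G\in\cP^\ast$. By budget balance, the left-hand sides add up to $c(\hat\cP)$.
\end{proof}

\subsection{Asymptotically Tight Example}

The proof of Lemma~\ref{lem:growth} is tight if one member uses every facility, while any $t$ of the others together use facilities of cost $x\,\cH_t$. We next build such a resource. Define
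\[
\gamma_k(1)\triangleq\frac1k,\qquad\gamma_k(\ell)\triangleq w_{k-1}(\ell-1)\quad(2\le\ell\le k).
\]
Let $G$ be a coalition of size $k$, and let $h\in G$ be a member, called the \emph{host}. The \emph{host resource} $\rho(G,h)$ has one facility for each set $L$ with $h\in L\subseteq G$. This facility has user set $L$ and cost $\gamma_k(|L|)$.

\begin{lemma}\label{lem:host}
If $G$ uses $\rho(G,h)$, then:
\begin{enumerate}
\item[(a)] $U_G(T)=\cH_{|T|}$ if $h\notin T$, and $U_G(T)=\cH_k$ if $h\in T$;
\item[(b)] $p_h^{\ub}(G)=1$;
\item[(c)] $\sum_{\varnothing\ne L\subseteq G}\gamma_k(|L|)=k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$. For $h\notin T$, (a) is Lemma~\ref{lem:harm} with $E=G\setminus\{h\}$. The host uses all facilities, and their total cost is $\cH_{k-1}+\frac1k=\cH_k$.

For $\ell\ge2$, the facilities with $\ell$ users have total cost $1/(\ell-1)$. Hence
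\[
p_h^{\ub}(G)=\sum_{L\ni h}\frac{\gamma_k(|L|)}{|L|}=\frac1k+\sum_{\ell=2}^k\frac1{\ell(\ell-1)}=1 .
\]
Summing this identity over all $h\in G$ gives (c).
\end{proof}

\begin{theorem}\label{thm:lower}
Fix any facility-wise mechanism and any $\epsilon\in(0,\frac13]$. There is an instance with $K$ participants that satisfies MU, has a symmetric submodular cost function, and has a unique stable structure $\hat\cP$, for which
\[
\frac{c(\hat\cP)}{c(\cP^\ast)}\ge\frac{K}{(1+\epsilon)\cH_K}.
\]
\end{theorem}
\begin{proof}
Let $c_i=1$ for all $i$. Give each coalition $G$ of size $k\ge2$ a host resource with all costs multiplied by $1+\epsilon$. The hosts are chosen below. Whatever they are, $c(G)=(1+\epsilon)\cH_k$, and MU holds by Lemma~\ref{lem:host}(a). The successive increments of $c(\cdot)$ are $1,\frac{1+3\epsilon}2,\frac{1+\epsilon}3,\frac{1+\epsilon}4,\dots$. They are non-increasing, so $c(\cdot)$ is submodular.

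Fix $G$ of size $k\ge2$. Let $z_i(L)$ be the amount that the mechanism charges $i\in L$ for a facility of $G$ with user set $L$ and cost $(1+\epsilon)\gamma_k(|L|)$. Since the mechanism is facility-wise, $z_i(L)$ does not depend on the choice of any host. If $h$ is made the host of $G$, she pays $\sum_{L\ni h}z_h(L)$. By Lemma~\ref{lem:host}(c),
\[
\sum_{h\in G}\sum_{L\ni h}z_h(L)=(1+\epsilon)\sum_{\varnothing\ne L\subseteq G}\gamma_k(|L|)=(1+\epsilon)k .
\]
So we can choose a host who pays at least $1+\epsilon$.

Now every coalition with at least two members has a member who strictly prefers to be alone. Hence $\cP_{\rm self}$ is stable, and every other structure is blocked by a singleton. Finally, $c(\cP_{\rm self})=K$ and $c(\cP^\ast)\le c(\cN)=(1+\epsilon)\cH_K$.
\end{proof}

\begin{corollary}\label{cor:main}
For usage based cost-sharing,
\[
\frac K{\cH_K}\le\SPoA_K^{\ub}(\MU)\le\sum_{j=1}^K\frac1{\cH_j}=\frac K{\cH_K}+O\Big(\frac K{\log^2K}\Big).
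\]
Thus $\SPoA_K^{\ub}(\MU)=(1+o(1))K/\ln K$. This is optimal among facility-wise mechanisms up to a factor $1+O(1/\log K)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} with $\epsilon\to0$, and Lemma~\ref{lem:num}(a) in the Appendix.
\end{proof}

Host resources have exponentially many facilities. For usage based cost-sharing, $k$ facilities suffice, at the loss of a factor of about $2$. Let $c(G)=1+2\cH_{k-1}$ for $|G|=k$. For $k\ge2$, a host shares a separate facility of cost $2/(k-1)$ with each other member, and everyone uses one further facility of cost $c(G)-2$. A set containing the host uses everything. For a set $T$ of $t\ge1$ other members,
\[
c(G)-U_G(T)=\frac{2(k-1-t)}{k-1}\le\sum_{j=t}^{k-1}\frac2j=c(G)-c(T),
\]
so MU holds. The host pays more than $1$. With $K$ participants, the only stable structure is again $\cP_{\rm self}$, and it costs at least $K/(1+2\cH_{K-1})$ times the optimum.

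\subsection{Hereditary Monotone Utilization}

In the preceding examples, a participant may use everything in one coalition and little in a larger one. HMU rules this out. Define the potential
\[
\Phi(G)\triangleq\sum_{f\in\sF(G)}c^f\,\cH_{|\cN^f|},\qquad\Phi(\varnothing)\triangleq0 .
\]
Note that $c(G)\le\Phi(G)\le\cH_K\,c(G)$.

\begin{lemma}\label{lem:pot}
Assume HMU. For every coalition $G$ and every $B\subseteq G$,
\[
\sum_{i\in B}p_i^{\ub}(G)\le\Phi(G)-\Phi(G\setminus B).
\]
\end{lemma}
\begin{proof}
Let $S=G\setminus B$. If $S\ne\varnothing$, apply Lemma~\ref{lem:harm} with $E=S$ to each facility of $r(S)$ and of $r(G)$. Together with HMU, this gives
\begin{align*}
\Phi(S)&=\sum_{\varnothing\ne A\subseteq S}w_{|S|}(|A|)\,U_S(A)\\
&\le\sum_{\varnothing\ne A\subseteq S}w_{|S|}(|A|)\,U_G(A)=\sum_{f\in\sF(G)}c^f\,\cH_{|\cN^f\cap S|}.
\end{align*}
The resulting inequality is trivial if $S=\varnothing$. Since $\cH_n-\cH_{n-b}\ge b/n$,
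\[
\Phi(G)-\Phi(S)\ge\sum_{f\in\sF(G)}c^f\,\frac{|\cN^f\cap B|}{|\cN^f|}=\sum_{i\in B}p_i^{\ub}(G).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hmu}
For usage based cost-sharing, $\SPoA_K^{\ub}(\HMU)=\cH_K$.
\end{theorem}
\begin{proof}
We follow the chain argument of \cite[Lemma~1]{CE}. Let $\hat\cP$ be stable, let $G\in\cP^\ast$, and set $S_1=G$. While $S_j\ne\varnothing$, stability gives $i_j\in S_j$ with $p^{\ub}_{i_j}(\hat\cP)\le p^{\ub}_{i_j}(S_j)$. Let $S_{j+1}=S_j\setminus\{i_j\}$. By Lemma~\ref{lem:pot},
\[
\sum_{i\in G}p_i^{\ub}(\hat\cP)\le\sum_{j=1}^{|G|}\big(\Phi(S_j)-\Phi(S_{j+1})\big)\le\cH_K\,c(G).
\]
Summing over $G\in\cP^\ast$ proves the upper bound. The lower bound is Lemma~\ref{lem:grid}.
\end{proof}

HMU holds whenever each participant uses the same facilities at the same costs in every coalition. Thus Theorem~\ref{thm:hmu} recovers the bound of \cite{CE} for hotel room sharing with fixed daily rates, when every paid day is used.

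\section{Leveled Cost-Sharing Mechanism}

By Theorem~\ref{thm:lower}, a user-pays mechanism with logarithmic SPoA under MU cannot be facility-wise. We show that leveling the payments is enough. For a coalition $G$, let
\[
\mu(G)\triangleq\min_{\varnothing\ne T\subseteq G}\frac{c(T)}{|T|}.
\]

\begin{lemma}\label{lem:lev}
Leveled cost-sharing is a user-pays mechanism. Under MU, $p_i^{\lev}(G)\ge\mu(G)$ for all $i\in G$. If moreover $c(G)/|G|=\mu(G)$, then every member pays exactly $\mu(G)$.
\end{lemma}
\begin{proof}
Let $F_s$ be the set of facilities that have a user in $T_s$ and none in $D_{s-1}$. These sets partition $\sF(G)$. By Eqn.~\eqref{eq:level}, each $T\subseteq T_s$ uses facilities in $F_s$ of total cost at least $\lambda_s|T|$, with equality for $T=T_s$. This is Hall's condition for a transportation problem with supplies $c^f$ and demands $\lambda_s$. By the max-flow min-cut theorem, the costs in $F_s$ can be divided among their users in $T_s$ so that each member of $T_s$ pays $\lambda_s$. This proves the first claim.

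At stage $s$, the set $T_s\cup T_{s+1}$ is a candidate, and its ratio is a weighted average of $\lambda_s$ and $\lambda_{s+1}$ with positive weights. Hence $\lambda_{s+1}\ge\lambda_s$. By MU, every payment is therefore at least
\[
\lambda_1=\frac{U_G(T_1)}{|T_1|}\ge\frac{c(T_1)}{|T_1|}\ge\mu(G).
\]
The last claim follows from budget balance.
\end{proof}

\begin{theorem}\label{thm:lev}
For leveled cost-sharing, $\SPoA_K^{\lev}(\MU)=\cH_K$.
\end{theorem}
\begin{proof}
Let $\hat\cP$ be stable and let $G\in\cP^\ast$. Define $x_j$ and $S_j$ as in the proof of Theorem~\ref{thm:upper}. Choose $T\subseteq S_j$ attaining $\mu(S_j)$. Then $c(T)/|T|=\mu(T)$, so by Lemma~\ref{lem:lev} every member of $T$ would pay $\mu(S_j)$ in $T$. As $T$ does not block $\hat\cP$, some $i\in T$ satisfies
\[
x_j\le x_i\le\mu(S_j)\le\frac{c(S_j)}j\le\frac{c(G)}j .
\]
Summing over $j$ and $G$ proves the upper bound. The lower bound is Lemma~\ref{lem:grid}.
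\end{proof}

\section{Existence of Stable and Approximately Stable Coalition Structures}

\begin{theorem}\label{thm:levexist}
For leveled cost-sharing, every instance satisfying MU has a stable coalition structure.
\end{theorem}
\begin{proof}
Choose $G_1,G_2,\dots$ in turn, where $G_t$ minimizes $c(G)/|G|$ over the coalitions of participants not yet assigned. By Lemma~\ref{lem:lev}, each member of $G_t$ pays $c(G_t)/|G_t|$. Given a coalition $B$, let $t$ be the first index with $B\cap G_t\ne\varnothing$. Every non-empty subset of $B$ was a candidate at step $t$. Hence each $i\in B\cap G_t$ has $p_i^{\lev}(B)\ge\mu(B)\ge c(G_t)/|G_t|$, and $B$ does not block.
\end{proof}

The rest of this section concerns usage based cost-sharing. Both lower bounds come from the next lemma, which turns inefficiency into instability. It uses a three-person cyclic preference, as in the roommates example of \cite{GS}. Large gains around the cycle require large coalitions, and an inefficient instance supplies participants who are always willing to fill them.

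\begin{lemma}\label{lem:gadget}
Let $K\ge6$ and $m=K-2$. Suppose that an instance on a set $Z$ of $K^2$ participants satisfies MU (respectively, HMU), and that:
\begin{enumerate}
\item[(i)] every coalition has a member who pays at least $1$;
\item[(ii)] every coalition of size $m$ costs at most $C$.
\end{enumerate}
Then, whenever $1\le\alpha<\min\{\sqrt K,m/C\}$, some instance satisfying MU (respectively, HMU) has no $\alpha$-stable structure.
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ with $\alpha(C/m+\epsilon)<1$. Since $\frac1K+\frac1{K-1}\le\frac2{K-1}\le\frac1{\sqrt K}$ for $K\ge6$, there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:theta}
\frac1K+\frac{1-\theta}{K-1}+\theta=\frac1{\sqrt K}.
\end{equation}

\emph{Construction.} Add three participants $Y=\{y_0,y_1,y_2\}$, indexed modulo $3$. A \emph{team} is a coalition $\{y_t,y_{t+1}\}\cup E$ with $E\subseteq Z$ and $|E|=m$. It has four facilities:
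\[
\begin{array}{c|c}
\text{users}&\text{cost}\\\hline
E&C\\
E\cup\{y_t,y_{t+1}\}&\epsilon\\
E\cup\{y_t\}&(1-\theta)\epsilon\\
\{y_t\}&\theta\epsilon
\end{array}
\]
By Eqn.~\eqref{eq:theta}, $y_t$ pays $\epsilon/\sqrt K$ and $y_{t+1}$ pays $\epsilon/K$. Each member of $E$ pays at most $C/m+\epsilon$.

Every other coalition $G$ is called \emph{ordinary}. It uses the given resource of $G\cap Z$, if that set is non-empty, together with a private facility of cost $\epsilon$ for each member of $G\cap Y$.

\emph{Utilization.} Teams have size $K$, so every proper sub-coalition is ordinary. Between ordinary coalitions, MU or HMU is inherited from the given instance, since the private facilities add $\epsilon|T\cap Y|$ to both sides.

Now let $G$ be a team and $T\subseteq S\subsetneq G$. By (ii) and monotonicity, the facilities that $T\cap Z$ uses in $r(S)$ cost at most $C$. If $T\cap Z\ne\varnothing$, this amount is matched by the first facility of $G$. The private facilities that $T$ uses in $r(S)$ cost $\epsilon|T\cap Y|$. This is matched by the other three facilities, of which $y_{t+1}$ uses cost $\epsilon$ and $y_t$ uses cost $2\epsilon$. Hence $U_S(T)\le U_G(T)$.

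\emph{Instability.} Let $\cP$ be any coalition structure. It contains at most one team, because $|Y|=3$. So at least $K^2-m\ge mK$ members of $Z$ lie in ordinary coalitions, and at least $m$ ordinary coalitions meet $Z$. By (i), there is a set $E\subseteq Z$ of $m$ participants who each pay at least $1$ in $\cP$.

There is also an index $t$ such that, in $\cP$, $y_{t-1}$ pays $\epsilon$ and $y_t$ pays at least $\epsilon/\sqrt K$. If $\cP$ has no team, any $t$ will do. Otherwise, take $t$ such that the team contains $y_t$ and $y_{t+1}$.

In the team $\{y_{t-1},y_t\}\cup E$, participant $y_{t-1}$ pays $\epsilon/\sqrt K$ and $y_t$ pays $\epsilon/K$. Both gain a factor of at least $\sqrt K>\alpha$. Each member of $E$ pays less than $1/\alpha$. Hence this team $\alpha$-blocks $\cP$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
For usage based cost-sharing, every instance satisfying MU has a $\sqrt K$-stable structure in which each $i$ pays at most $c_i$. For every $K\ge13$,
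\[
\SF_K^{\ub}(\MU)=\sqrt K .
\]
\end{theorem}
\begin{proof}
As long as the unassigned participants contain a coalition $G$ with $p_i^{\ub}(G)\le c_i/\sqrt K$ for all $i\in G$, form such a coalition. Leave the remaining participants alone.

By MU, $p_i^{\ub}(B)\ge U_B(\{i\})/K\ge c_i/K$ for every coalition $B\ni i$. So no member of a formed coalition can gain a factor greater than $\sqrt K$. A $\sqrt K$-blocking coalition would thus consist of remaining participants, each paying less than $c_i/\sqrt K$ in it. This contradicts the stopping rule.

For the lower bound, take $K^2$ participants and give every coalition a host resource with an arbitrary host. By Lemma~\ref{lem:host}, MU holds and Lemma~\ref{lem:gadget} applies with $C=\cH_m$. For $K\ge13$, Lemma~\ref{lem:num}(b) gives $m/\cH_m\ge\sqrt K$.
\end{proof}

\begin{theorem}\label{thm:log}
For usage based cost-sharing, every instance satisfying HMU has an $\cH_K$-stable structure of cost at most $\cH_K\,c(\cP^\ast)$. For every $K\ge6$,
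\[
\ln(K-2)-\ln\ln(K-2)-1\le\SF_K^{\ub}(\HMU)\le\cH_K .
\]
\end{theorem}
\begin{proof}
The upper bound follows the potential argument of \cite{Albers}. Let $\cP$ minimize $\Psi(\cP)\triangleq\sum_{G\in\cP}\Phi(G)$. Then
\[
c(\cP)\le\Psi(\cP)\le\Psi(\cP^\ast)\le\cH_K\,c(\cP^\ast).
\]
Suppose that $B$ $\cH_K$-blocks $\cP$. Let $\cP'$ consist of $B$ and the non-empty sets $G\setminus B$ with $G\in\cP$. By Lemma~\ref{lem:pot} and budget balance,
\[
\Psi(\cP')-\Psi(\cP)\le\cH_K\,c(B)-\sum_{i\in B}p_i^{\ub}(\cP)<0,
\]
which is a contradiction.

For the lower bound, let $m=K-2$ and $d=\lceil m/\ln m\rceil$. Order a set $Z$ of $K^2$ participants linearly. A coalition of size $k$ has facilities $1,\dots,k+d-1$, each of cost $1/\cH_d$. Its member of rank $a$ uses the facilities $a,\dots,a+d-1$.

If the members of $T\subseteq G$ have ranks $a_1<\dots<a_t$ in $G$, then
\[
U_G(T)=\frac1{\cH_d}\Big(d+\sum_{j=1}^{t-1}\min\{d,\,a_{j+1}-a_j\}\Big).
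\]
Differences of ranks cannot decrease when $G$ is enlarged, so HMU holds.

For $j=1,\dots,d$, the member of rank $k$ uses facility $k+d-j$, which has at most $j$ users. She therefore pays at least $\frac1{\cH_d}\sum_{j=1}^d\frac1j=1$. Hence Lemma~\ref{lem:gadget} applies with $C=(m+d-1)/\cH_d$. By Lemma~\ref{lem:num}(c), $m/C\ge\ln m-\ln\ln m-1$. The right-hand side is less than $\ln K<\sqrt K$, which completes the proof.
\end{proof}

\section{Conclusion}

In the general facility model, monotone utilization improves the trivial bound $K$ on the SPoA of usage based cost-sharing by a factor of only $(1+o(1))\ln K$. For $K\ge13$, it guarantees stability only up to a factor of exactly $\sqrt K$. No facility-wise mechanism is asymptotically more efficient. The bound $\cH_K$ is recovered either by the hereditary condition, or by leveling the payments, which also guarantees exact stability.

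Our examples are abstract facility systems, and we do not claim that they arise from cheapest routes in a road network. The logarithmic bound for taxi-ride sharing in \cite{CE} was deduced from its Theorem~6, and is neither proved nor refuted here. The bound for pass sharing in \cite{CE} has a separate proof and is unaffected. We have not determined the second-order term of $\SPoA_K^{\ub}(\MU)$, or the exact value of $\SF_K^{\ub}(\MU)$ for $K\le12$.

\section*{Appendix}

\begin{lemma}\label{lem:num}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{j=1}^K\frac1{\cH_j}\le\frac K{\cH_K}+\frac{2K}{\cH_K^2}+\sqrt K$.
\item[(b)] If $m\ge11$, then $\cH_m\le m/\sqrt{m+2}$.
\item[(c)] If $m\ge4$ and $d=\lceil m/\ln m\rceil$, then
\[
\frac{m\,\cH_d}{m+d-1}\ge\ln m-\ln\ln m-1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We bound $\sum_j(1/\cH_j-1/\cH_K)$. The terms with $j<\sqrt K$ contribute at most $\sqrt K$. Grouping the terms of $\cH_{j^2}$ into runs of length $j$ shows that $\cH_{j^2}\le\cH_j+\cH_{j-1}$. So for $j\ge\sqrt K$ we have $\cH_K\le2\cH_j$, and
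\[
\frac1{\cH_j}-\frac1{\cH_K}\le\frac{2(\cH_K-\cH_j)}{\cH_K^2}.
\]
Finally, $\sum_{j=1}^K(\cH_K-\cH_j)\le K$ by Eqn.~\eqref{eq:sumH}.

(b) We have $\cH_{11}<3.02<11/\sqrt{13}$. The derivative of $x/\sqrt{x+2}$ is at least $1/(2\sqrt{x+2})$. Hence, from $m$ to $m+1$, the right-hand side grows by at least $1/(2\sqrt{m+3})$. For $m\ge5$, this is at least $1/(m+1)=\cH_{m+1}-\cH_m$.

(c) We have $\cH_d\ge\ln d\ge\ln m-\ln\ln m>0$ and $d-1\le m/\ln m$. Therefore
\[
\frac{m\,\cH_d}{m+d-1}\ge(\ln m-\ln\ln m)\Big(1-\frac1{\ln m}\Big),
\]
which is at least $\ln m-\ln\ln m-1$ because $\ln\ln m\ge0$.
\end{proof}

\end{document}
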